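# MINIMAX OPTIMAL SPARSE MODELS FOR REWARD-FREE REINFORCEMENT LEARNING IN LINEAR MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how small a model of a linear Markov decision process (MDP) can be if the reward is revealed only after the model is built. Let $d$ be the feature dimension, $H$ the horizon and $\epsilon\le1$ the accuracy. We show that every finite linear MDP can be reweighted into one with few reachable states, however many states and actions it has. Up to logarithmic factors, the number of states needed per step is $dH^3/\epsilon^2$ to plan for one hidden reward, $dH^2(d+H)/\epsilon^2$ to plan for all linear rewards at once, and $d^2H^3/\epsilon^2$ to evaluate all greedy policies with small integer weights. These models can be learned from $\mathrm{poly}(d,H)/\epsilon^2$ episodes, up to logarithms, by a procedure that is not computationally efficient.

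All three rates are optimal, for short and long horizons alike, when $d$ is at least logarithmic in the other parameters, $H\ge4\log_2d$, and $H/\epsilon$ is at least polylogarithmic. They remain optimal against arbitrary data structures. If a state takes $b\ge d$ bits and $b$ actions are allowed, then no summary of the environment is shorter than our model by more than logarithmic factors. The upper bounds rest on a variance-sensitive form of Lewis sampling and on a chaining argument over entire sequences of optimal value functions.

## 1 INTRODUCTION

In *reward-free exploration* (RFE), an agent explores an environment first and is told its task afterwards (Jin et al., 2020a). Exploration therefore has to produce a reusable description of the dynamics.

For linear MDPs, the description used by existing algorithms is the data itself (Wang et al., 2020; Wagenmaker et al., 2022; Hu et al., 2023). A linear MDP has $d$-dimensional value functions, but its transition measures have no $d$-dimensional description. Hu et al. (2023, Remark 4.4) make the cost explicit. Their algorithm LSVI-RFE keeps all $K$ trajectories, with $K=\widetilde O(d^2H^4/\epsilon^2)$, and every planning call passes over them. They also show that $\Omega(d^2H^3/\epsilon^2)$ trajectories must be *collected*. This does not say how many must be *kept*. If the reward is known in advance, $\widetilde O(dH)$ bits describe a near-optimal policy. We study what happens when it is not:

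*What is the smallest model of a linear MDP that supports planning for a reward revealed later?*

We answer this question up to logarithmic factors. Our contributions are as follows.

- We prove a sparsification theorem. Every finite linear MDP has a nonnegative reweighting with $\widetilde O(dH^2(d+H)/\epsilon^2)$ states per step that preserves optimal values and near-optimal policies for all linear rewards. This is below the sample lower bound by a factor of order $\min\{d,H\}$. One hidden reward needs $\widetilde O(dH^3/\epsilon^2)$ states, and evaluating greedy policies needs $\widetilde O(d^2H^3/\epsilon^2)$.
- We prove matching lower bounds in bits for all three tasks, under the conditions stated in the abstract. They hold even if the explorer is given the MDP exactly. In particular, planning for all rewards needs a smaller model than policy evaluation. When $H\ge d$, it needs no larger a model than planning for a single hidden reward.
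- Under the same conditions, we obtain a memory–regret trade-off when a new reward arrives in every episode. To match the optimal single-task regret, an agent must retain an $\widetilde\Omega(1/d)$ fraction of the bits it has observed.

**Notations** We write $[n]=\{1,\dots,n\}$. The letters $C$ and $c$ denote large and small absolute constants, which may change between occurrences. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of logarithms of $b,d,H,1/\epsilon,1/\delta$. For a measure $\nu$ and a function $f$, $\nu f$ is the integral of $f$.

## 2 RELATED WORKS

**Reward-Free Exploration** Jin et al. (2020a) introduced RFE, and Ridel & Cohen (2026) give the tight tabular lower bound for time-inhomogeneous MDPs. For linear MDPs, the stated sample bounds went from $d^3H^6/\epsilon^2$ (Wang et al., 2020) to $d^2H^5/\epsilon^2$ (Wagenmaker et al., 2022) and $d^2H^4/\epsilon^2$ (Hu et al., 2023). These works minimize the number of episodes. We minimize the size of the output.

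**Memory in RL** With a single reward, Zanette & Wainwright (2022) obtain $\sqrt K$ regret in linear MDPs using $\widetilde O(d^3H^2)$ storage. With changing rewards, Amani et al. (2022) obtain $\sqrt K$ regret and assume unlimited memory. Chen et al. (2022) prove memory lower bounds for continual supervised learning. Planning on a random set of states goes back to Rust (1997), and judging a model only by the values it induces is the principle of Grimm et al. (2020). We know of no published tight bounds on model size for linear MDPs.

**Sparsification and Sketching** Subspaces of $L_1$ are sparsified by sampling from the density of Lewis (1978); see Bourgain et al. (1989) and Talagrand (1990). We use that density and the entropy estimate of Bourgain et al. We add exact normalization, an error that scales with the variance, and control across $H$ Bellman backups.

The closest lower bound is that of Li et al. (2020) for subspace sketches; see also Li (2026). From it we take the idea of hiding random signs in Fourier coefficients that piecewise linear queries can read. Letting a query align many independent errors is familiar from Andoni et al. (2016) and Jin et al. (2020a). Spreading the difficulty over a chain with rare exits follows Zhou et al. (2021).

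Table 1: States kept per step. Our lower bounds need the conditions of Theorem 6.1.

| Method | Task | States per step |
|---|---|---|
| Wang et al. (2020) | Planning | $\widetilde O(d^3H^6/\epsilon^2)$ |
| LSVI-RFE, Hu et al. (2023) | Planning | $\widetilde O(d^2H^4/\epsilon^2)$ |
| Th. 4.1, Cor. 6.2 | Planning, one hidden reward | $\widetilde\Theta(dH^3/\epsilon^2)$ |
| Th. 4.1, Cor. 6.2 | Planning, all rewards | $\widetilde\Theta(dH^2(d+H)/\epsilon^2)$ |
| Th. 4.1, Cor. 6.2 | Evaluating greedy policies | $\widetilde\Theta(d^2H^3/\epsilon^2)$ |

## 3 PRELIMINARIES

The state and action sets $\mathcal S,\mathcal A$ are finite but arbitrarily large, and $|\mathcal S|\le2^b$. The initial distribution is known. Policies are Markov unless stated otherwise. We use the usual value functions $V_h^\pi,V_h^*,Q_h^*$, and write $J_{\mathcal M}(\pi;r)$ for the expected return. The mean and variance of $V(s_{h+1})$ given $(s_h,a_h)$ are $\mathbb P_hV$ and $\mathbb V_hV$. Throughout, $\epsilon,\delta\in(0,1]$.

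**Definition 3.1 (Linear MDP; Jin et al., 2020b).** A map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ is known. The transitions are $\mathbb P_h(s'|s,a)=\langle\phi(s,a),\mu_h(s')\rangle$, where $\mu_hv:=\sum_s\mu_h(s)v(s)$ satisfies $\|\mu_hv\|_2\le\sqrt d\,\|v\|_\infty$. A *reward* is a sequence $r_h=\langle\phi,\theta_h\rangle\in[0,1]$ with $\|\theta_h\|_2\le\sqrt d$.

For $w\in\mathbb R^d$, let $\pi_w(s)=\arg\max_a\langle\phi(s,a),w\rangle$, with fixed tie-breaking. Let $\mathcal G$ be the class of policies $(\pi_{w_1},\dots,\pi_{w_H})$ with all $w_h\in\{-d,\dots,d\}^d$.

**Reward-Free Exploration with Bounded Memory** An algorithm has *memory* $B$ if its exploration phase passes a message of $B$ bits to its planning phase. Both phases know $\phi$, and they may share random coins that are independent of the MDP. We consider three guarantees.

- **(G1)** For each fixed reward, the planner returns an $\epsilon$-optimal policy with probability at least $1-\delta$.
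- **(G2)** With probability at least $1-\delta$, the planner returns an $\epsilon$-optimal policy for every reward.
- **(G3)** With probability at least $1-\delta$, the planner returns $J_{\mathcal M}(\pi;r)$ to within $\epsilon$ for every reward and every $\pi\in\mathcal G$.

The corresponding rates are
$$n_1=\frac{dH^3}{\epsilon^2},\qquad n_2=\frac{dH^2(d+H)}{\epsilon^2},\qquad n_3=\frac{d^2H^3}{\epsilon^2}.$$

**Definition 3.2 (Sparse Model).** An *$n$-sparse model* consists of maps $\widehat\mu_h:\mathcal S\to\mathbb R^d$, each nonzero on at most $n$ states. We require that $\widehat{\mathbb P}_h(\cdot|s,a)=\langle\phi(s,a),\widehat\mu_h(\cdot)\rangle$ is a probability distribution for all $(s,a)$, and that each coordinate of $\widehat\mu_h$ has $\ell_1$ norm at most $9\sqrt d$.

Let $\widehat Q$ be the model's optimal Q-function for a given reward. A policy is *nearly greedy* if its action at every $(h,s)$ is within $\epsilon/(4H)$ of maximizing $\widehat Q_h(s,\cdot)$. A random model *meets* (G1) or (G2) if the guarantee holds for all nearly greedy policies simultaneously. It meets (G3) if its own policy values satisfy (G3) at accuracy $\epsilon/2$.

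## 4 ALGORITHM AND MAIN RESULTS

Our algorithm, Sparse-RFE, first finds a linear MDP that agrees with the environment on a finite class of policies. It then sparsifies that MDP. The parameters $n,\eta,\xi,i_0,K_0$, the policy class $\Pi$ and the test functions $\mathcal V$ are fixed in Appendix A.5.

### 4.1 Exploration Phase

Lines 1–4 are a model elimination loop in the style of Jiang et al. (2017) and Sun et al. (2019). The main step is Line 5.

**Algorithm 1** Sparse-RFE: Exploration Phase

1. Let $\mathfrak M$ be the set of all linear MDPs with features $\phi$.
2. While two members of $\mathfrak M$ disagree by more than $\epsilon/8$ on $J(\pi;r)$ for some $\pi\in\Pi$ and some reward $r$, repeat Lines 3–4, at most $i_0$ times.
3. Run this $\pi$ for $K_0$ episodes. Let $\bar\psi_h$ and $\bar v_{h+1}$ be the averages of $\phi(s_h,a_h)$ and $v(s_{h+1})$.
4. Delete every $\mathcal M'$ with $|\langle\bar\psi_h,\mu'_hv\rangle-\bar v_{h+1}|>2\xi$ for some $h<H$ and $v\in\mathcal V$.
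5. Pick any $\mathcal M'\in\mathfrak M$. Independently for each $h$, reweight $\mu'_h$ onto $n$ states by Lemma A.1.
6. Return the retained states and their vectors $\widetilde\mu_h(s)$, rounded to $\eta\mathbb Z^d$.

### 4.2 Planning Phase

**Algorithm 2** Sparse-RFE: Planning Phase

1. Set $w_{H+1}=0$.
2. For $h=H,\dots,1$, let $w_h$ be the rounding to $\eta\mathbb Z^d$ of
$$\theta_h+\sum_s\widetilde\mu_h(s)\,\mathrm{clip}_{[0,H]}\Big(\max_a\langle\phi(s,a),w_{h+1}\rangle\Big).$$
3. Return $(\pi_{w_1},\dots,\pi_{w_H})$.

To evaluate a given policy, use its action in place of the maximum. The recursion takes $O(nH|\mathcal A|d)$ arithmetic operations.

### 4.3 Main Results

Let $\iota=\log(4dH/(\epsilon\delta))$ and $g\in\{1,2,3\}$.

**Theorem 4.1 (Sparsification).** *Every linear MDP has a random $n$-sparse model that meets (G$g$), with $n\le C\iota^6n_g$. The model has the form $\widehat\mu_h(s)=\omega_h(s)\mu_h(s)$ with scalars $\omega_h(s)\ge0$. For $g=2$, on the same event, $\|\widehat Q_h-Q_h^*\|_\infty\le\epsilon$ for every reward and every $h$.*

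**Theorem 4.2 (Upper Bound).** *Sparse-RFE satisfies (G$g$) with memory $\widetilde O((b+d)Hn_g)$ bits, after $\widetilde O(d^6H^6/\epsilon^2)$ episodes.*

**Remark 4.3.** The number of retained states does not depend on $|\mathcal S|$ or $|\mathcal A|$, even logarithmically. Since the sparse model has valid transition probabilities, any sufficiently accurate solver for its Q-function can serve as the planner.

## 5 MECHANISM

We outline the proof of Theorem 4.1. Details are in Appendix A.

**Step 1: Sparsify One Step.** For a fixed function $V$, sampling $n$ states from the Lewis density gives an error of about $\sqrt{d\,\mathbb V_hV/n}$ at all state-action pairs at once. A union bound over features would cost another factor $d$. We avoid it by splitting each transition density into layers. A layer of height $\tau$ has entropy about $d/\tau$, and it inflates the variance by only $\tau$.

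**Step 2: Add the Errors over Steps.** The samples at different steps are independent. A family of $e^t$ sequences of test functions, each with total variance $\sigma^2$ along trajectories, therefore has total error about $\sqrt{d(H+t)\sigma^2/n}$. For one reward, $t$ is logarithmic and $\sigma^2=O(H^2)$, which gives $n_1$.

**Step 3: Chain over Rewards.** Rewards have $dH$ parameters, so a direct union bound gives only $n_3$. Two facts improve on this. First, the distance between two optimal Q-functions grows by $O(1)$ per backup. At resolution $L$, only every $L$-th step must be specified, so the entropy is $\widetilde O(dH/L)$. Second, if two optimal value sequences are within $L$, their difference has total variance $O(LH)$ under *every* policy. The product is $\widetilde O(dH^2)$ at each resolution, which gives $n_2$.

**Step 4: Bound the Sub-optimality Gap.** The model's optimal Q-function is exactly optimal in the true MDP for a slightly perturbed linear reward. Hence Step 3 applies to it, although it depends on the sample.

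## 6 LOWER BOUND AND ITS CONSEQUENCES

**Theorem 6.1 (Lower Bound).** *Let $\ell=\log(4bdH/\epsilon)$. Suppose that*
$$\min\{b,d\}\ge C\ell,\qquad H\ge4\log_2d,\qquad \epsilon\le\min\{1,H/(C\ell^5)\}.$$
*If an algorithm satisfies (G$g$) with $\delta\le1/4$ on all linear MDPs with at most $2^b$ states and at most $b$ actions, then its memory is at least $c\,bHn_g/\ell^{10}$. This holds even if the exploration phase is given the MDP exactly.*

*Proof Sketch.* We build an optimal stopping problem. In each round, the agent picks one of two sources, receives a random offer, and accepts or passes. The reward determines which offers are worth accepting. The difference between the two sources is then one Fourier coefficient of the offers, and each coefficient encodes an independent sign. If offers are accepted with probability about $1/H$, all rounds matter, and each round can hold $H$ disjoint families of signs. This gives $n_1$. Aligning $d$ signs within one round gives the other term of $n_2$. A prescribed policy can align signs in every round, which gives $n_3$. Appendix B contains the proof. □

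For $b\ge d$, Theorems 4.2 and 6.1 show that the optimal memory is $\widetilde\Theta(bHn_g)$.

**Corollary 6.2 (Model Size).** *Under the conditions of Theorem 6.1 with $b=d$, there is a linear MDP for which every random $n$-sparse model meeting (G$g$) with $\delta\le1/4$ has $n=\widetilde\Omega(n_g)$. The model need not be a reweighting.*

**Corollary 6.3 (Memory and Regret).** *Suppose a reward is revealed at the start of each episode, and the agent carries at most $B$ bits between episodes. Under the conditions of Theorem 6.1, if $B\le c\,bdH^4/(\epsilon^2\ell^{10})$, then for every $K$ there are an instance and an i.i.d. reward sequence on which the expected regret over $K$ episodes is at least $K\epsilon/4$.*

The optimal single-task regret is $\widetilde O(d\sqrt{H^3K})$ for large $K$ (He et al., 2023). Take $\epsilon=\widetilde\Theta(d\sqrt{H^3/K})$. Whenever this choice meets the conditions, matching that regret requires $\widetilde\Omega(bHK/d)$ bits, out of the $bHK$ bits of observed states.

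### 6.1 Remaining Gaps

For $b<d$, our bounds in bits differ by a factor $d/b$. The hard instances use up to $b$ actions, and we do not claim tightness for a fixed small action set. The lower bound also applies to working memory, but the upper bound concerns only the message. Algorithm 1 uses more space while exploring and does not run in polynomial time. Its number of episodes is not optimal, and we do not settle the sample complexity gap left by Hu et al. (2023).

## 7 CONCLUSION

We determined, up to logarithmic factors and under the conditions of Theorem 6.1, how many states a model of a linear MDP must keep. The answer separates planning for one reward, planning for all rewards, and evaluating policies. For $b\ge d$, a reweighted list of states is an optimal representation for each task. Whether such a model can be learned in polynomial time remains open.

---

# Supplementary Materials

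## A PROOF OF UPPER BOUNDS (THEOREMS 4.1 AND 4.2)

### A.1 Sparsifying One Step

**Lemma A.1.** *Let $\mu:\mathcal S\to\mathbb R^d$ and $X\subset\mathbb R^d$ be such that $P_x=\langle x,\mu(\cdot)\rangle$ is a probability distribution for all $x\in X$. Put $\rho=Cd\log^3(2dn)/n$, and assume $\rho\le1$. There is a random $\omega\ge0$, nonzero on at most $n$ states, such that $\widehat\mu=\omega\mu$ and $\widehat P_x=\langle x,\widehat\mu(\cdot)\rangle$ satisfy the following.*

*(a) Always, $\sum_s\widehat\mu(s)=\sum_s\mu(s)$, and $\sum_s|\langle x,\widehat\mu(s)\rangle|\le9\sum_s|\langle x,\mu(s)\rangle|$ for all $x\in\mathbb R^d$.*

*(b) For $D:\mathcal S\to\mathbb R$, let $Z(D)$ be the least $z\ge0$ such that*
$$|(\widehat P_x-P_x)D|\le\sqrt{z\,\mathrm{Var}_{P_x}(D)}+z\|D\|_\infty\quad\text{for all }x\in X.$$
*For each fixed $D$ and $t\ge0$, we have $\Pr[Z(D)>\rho(1+t)]\le e^{-t}$.*

*Proof.* Let $m$ be the support size of $\mu$, and let $l=\log(2dn)$.

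*Change of density.* Apply Lemma C.1 to $\{\langle x,\mu\rangle:x\in\mathbb R^d\}$ on the support of $\mu$. This gives a distribution $\nu$ and an orthonormal basis $(e_k)$ of $F=\{\langle x,\mu\rangle/\nu\}\subset L_2(\nu)$ with $\sum_ke_k^2\le d$. For $f\in F$,
$$\|f\|_\infty^2\le d\,\nu f^2\le d\,\|f\|_\infty\,\nu|f|.$$
So every function in $\mathcal B=\{f\in F:\nu|f|\le1\}$ is bounded by $d$.

We claim that the covering numbers of $\mathcal B$ satisfy
$$\log\mathcal N(\mathcal B,\|\cdot\|_\infty,\tau)\le\Gamma d/\tau,\qquad\Gamma=C\min\{d,\log2m\}.\tag{1}$$
A volume bound gives $d\log(1+2d/\tau)\le2d^2/\tau$, which is the first case. For the second, let $G$ be a standard Gaussian vector in $F$. Then
$$\mathbb E\sup_{f\in\mathcal B}\nu(fG)\le\mathbb E\|G\|_\infty\le\sqrt{2d\log2m}.$$
By Lemma C.2, $\mathcal B$ is covered by $\exp(Cd\log(2m)/\tau)$ balls of $L_2$ radius $\sqrt\tau$. By the same lemma, each of these is covered by as many balls of sup-norm radius $\tau$. This proves (1).

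*Sampling.* Let $\widehat\nu$ be the empirical distribution of $n$ independent draws from $\nu$. Put $\rho_0(t)=Cdl^2(\Gamma+l+t)/n$. We show that for fixed $D$, with probability at least $1-e^{-t}$,
$$|(\widehat\nu-\nu)(f_+D)|\le\sqrt{\rho_0(t)\,\nu(f_+D^2)}+\rho_0(t)\|D\|_\infty\quad\text{for all }f\in\mathcal B.\tag{2}$$

Let $\tau_j=d2^{-j}$ for $0\le j\le j_*=\lceil\log_2(dn)\rceil$. Given $f$, let $a_j$ be a point of the $\tau_j$-cover within $\tau_j$ of $f$, with $a_0=0$. Put $f_j=(a_j-\tau_j)_+$. Then $f_0=0$ and
$$\max\{0,f_+-2\tau_j\}\le f_j\le f_+.$$
The increment $\Delta_j=f_j-f_{j-1}$ therefore satisfies $|\Delta_j|\le\min\{f_+,4\tau_j\}$, and so $\Delta_j^2\le4\tau_jf_+$.

By (1), there are at most $e^{2\Gamma d/\tau_j}$ possible increments at level $j$. Put $u_j=2\Gamma d/\tau_j+t+\log(2j_*)$. Bernstein's inequality and a union bound show that, with probability at least $1-e^{-t}$, for all $f$ and $j$,
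$$|(\widehat\nu-\nu)(\Delta_jD)|\le\sqrt{8\tau_ju_j\,\nu(f_+D^2)/n}+6\tau_ju_j\|D\|_\infty/n.$$
Here $\tau_ju_j\le d(2\Gamma+t+\log2j_*)$. The remainder $f_+-f_{j_*}$ contributes at most $4\|D\|_\infty/n$. Summing over $j$ proves (2).

*Exact normalization.* Assume for now that $\rho_0(1)\le1/64$, and put $\alpha=2\sqrt{\rho_0(1)}\le1/4$. Condition the sample on the event (2) for $D\equiv1$ and $t=1$. This event has probability above $1/2$, so conditioning at most doubles all other failure probabilities.

On this event, $|(\widehat\nu-\nu)f_\pm|\le\alpha\,\nu|f|$ for all $f\in F$. Hence
$$\tfrac12\nu|f|\le\widehat\nu|f|\le\tfrac32\nu|f|,\qquad|(\nu-\widehat\nu)f|\le4\alpha\,\widehat\nu|f|.$$
By the Hahn–Banach theorem in $L_1(\widehat\nu)$, there is a function $\zeta$ with $|\zeta|\le4\alpha\le1$ such that $(\nu-\widehat\nu)f=\widehat\nu(\zeta f)$ on $F$. Set $\omega=(1+\zeta)\widehat\nu/\nu$. Then (a) holds, with $3$ in place of $9$.

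*Centering.* For $x\in X$, the function $f=P_x/\nu$ is nonnegative and lies in $\mathcal B$. Let $a$ be the multiple of $\|D\|_\infty/n$ nearest to $P_xD$. Both $P_x$ and $\widehat P_x$ have mass one, so
$$(\widehat P_x-P_x)D=(\widehat\nu-\nu)\big(f(D-a)\big)+\widehat\nu\big(\zeta f(D-a)\big).$$
Put $v=\nu(f(D-a)^2)$, which is at most $\mathrm{Var}_{P_x}(D)+\|D\|_\infty^2/n^2$. Apply (2) to $D-a$ and $|D-a|$ for all $2n+1$ possible values of $a$, with $t'=t+\log(8n+4)$. Since $\nu(f|D-a|)\le\sqrt v$, with conditional probability at least $1-e^{-t}$,
$$|(\widehat P_x-P_x)D|\le10\sqrt{\rho_0(t')v}+4\rho_0(t')\|D\|_\infty.$$
This proves (b) with $\rho$ replaced by $\rho'=Cdl^2(\Gamma+l)/n$, provided $\rho'\le1$. For large $C$, that condition implies $\rho_0(1)\le1/64$.

*Removing the dependence on $m$.* Apply the construction twice. First use $n'=\lceil C(dn)^3\rceil$ samples and $\Gamma\le Cd$, so that $\rho'\le n^{-2}$. With probability at least $1-2e^{-t}$, this changes each $P_xD$ by at most $2(1+t)\|D\|_\infty/n$ and each $P_xD^2$ by at most $2(1+t)\|D\|_\infty^2/n$. Each variance then grows by at most $6(1+t)\|D\|_\infty^2/n$.

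Next apply the construction to the result with $n$ samples. Now $m\le n'$, so $\Gamma\le Cl$. The errors from the first stage are absorbed into the term $\rho(1+t)\|D\|_\infty$. Replacing $t$ by $t+\log3$ gives (b), and the two factors of $3$ give (a). □

From now on, $\widehat\mu_h$ is obtained from $\mu_h$ by Lemma A.1 with $X=\phi(\mathcal S\times\mathcal A)$, independently for each $h$. We write $Z_h$ for the quantity in (b). Each coordinate of $\mu_h$ has $\ell_1$ norm at most $\sqrt d$, so (a) shows that $\widehat\mu$ is a sparse model. We take $n=\lceil C\iota^6n_g\rceil$, so that
$$\rho\le c\,d/(\iota^3n_g),\tag{3}$$
where $c$ can be made as small as needed.

### A.2 Accumulating Errors over Steps

For functions $f=(f_h)$ on $\mathcal S\times\mathcal A$, define
$$\|f\|_\star=\sup_{\pi,h_0,s}\mathbb E_\pi\Big[\sum_{h\ge h_0}|f_h(s_h,a_h)|\;\Big|\;s_{h_0}=s\Big],$$
where the expectation is in the true MDP. This norm dominates each $\|f_h\|_\infty$. For state functions $D=(D_h)$ with $D_{H+1}=0$, write
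$$\mathsf ED=\big((\widehat{\mathbb P}_h-\mathbb P_h)D_{h+1}\big)_h,\qquad\partial D=\big(D_h-\mathbb P_hD_{h+1}\big)_h.$$

**Lemma A.2.** *Suppose $\|D_h\|_\infty\le L$ for all $h$, and that $D_{h+1}$ depends only on the samples at steps after $h$. Let $S=\rho(3H+2t)$. With probability at least $1-e^{-t}$,*
$$\|\mathsf ED\|_\star\le\sqrt{2SL\,\|\partial D\|_\star}+SL.$$

*Proof.* Put $Z_h=Z_h(D_{h+1})$. Given the later samples, Lemma A.1 gives $\mathbb E\exp((Z_h/\rho-1)_+/2)\le2$. Iterating this bound and using Markov's inequality, $\sum_hZ_h\le S$ with probability at least $1-e^{-t}$.

Next we telescope second moments, as in Zhang et al. (2021). For any policy and starting point,
$$\mathbb E\sum_h\mathbb V_hD_{h+1}\le\mathbb E\sum_h\big[D_h(s_h)^2-(\mathbb P_hD_{h+1})^2\big]\le2L\|\partial D\|_\star.$$
Now sum the inequalities defining $Z_h$ along the trajectory and apply Cauchy–Schwarz. □

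A *profile* is a sequence $Q=(Q_1,\dots,Q_H)$ of functions linear in $\phi$. Put $V_h=\max_aQ_h(\cdot,a)$ and $Q_{H+1}=0$. Its *implied reward* is $r^Q_h=Q_h-\mathbb P_hV_{h+1}$, which may be negative. By definition, $Q$ is the optimal Q-function of the true MDP for $r^Q$.

**Lemma A.3.** *Every profile satisfies $\|\partial V\|_\star\le3\|r^Q\|_\star$.*

*Proof.* We have $(\partial V)_h=(V_h-Q_h)+r_h^Q$. The first term is nonnegative. Its expected sum under $\pi$ is the sub-optimality of $\pi$ for $r^Q$, which is at most $2\|r^Q\|_\star$. □

For a reward $r$, the model's optimal Q-function $\widehat Q$ is a profile with values in $[0,H]$. Its implied reward is $r+\mathsf E\widehat V$. For (G1) and (G2), it therefore suffices to prove
$$\|\mathsf E\widehat V\|_\star\le\epsilon/4.\tag{4}$$
Indeed, under (4), replacing $r$ by $r+\mathsf E\widehat V$ changes the value of every policy by at most $\epsilon/4$. Thus $\|\widehat Q_h-Q_h^*\|_\infty\le\epsilon/4$. A nearly greedy policy is $\epsilon/4$-optimal for the implied reward, and hence $3\epsilon/4$-optimal for $r$.

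### A.3 Chaining over All Rewards

Call a profile *tame* if $|r_h^Q|\le2$ everywhere. Tame profiles satisfy $\|Q_h\|_\infty\le2H$ and, by Lemma A.3, $\|\partial V\|_\star\le6H$. The set of tame profiles does not depend on the sample. We give it the metric $\max_h\|Q_h-Q'_h\|_\infty$. Related uses of the slow variation of value functions appear in Zhang et al. (2024) for time-homogeneous MDPs.

**Lemma A.4.** *For every $L>0$, the tame profiles contain an $L$-net whose log-cardinality is at most $\mathcal E(L)=(16dH/L)\log(1+16H/L)$.*

*Proof.* Any two tame profiles satisfy
$$\|Q_h-Q'_h\|_\infty\le4+\|Q_{h+1}-Q'_{h+1}\|_\infty.\tag{5}$$
Let $k=\max\{1,\lfloor L/8\rfloor\}\ge L/16$. Mark the steps $H+1-k,\,H+1-2k,\dots$. There are at most $16H/L$ of them.

The linear functions bounded by $2H$ can be partitioned into at most $(1+16H/L)^d$ cells of sup-norm diameter at most $L/2$. Group the tame profiles by their cells at the marked steps. Each step is at most $k-1\le L/8$ steps before a marked step or step $H+1$. By (5), each group has diameter at most $L$. Choose one profile from each group. □

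**Lemma A.5.** *For $g=2$, with probability at least $1-\delta$, every tame profile satisfies $\|\mathsf EV\|_\star\le\epsilon/4$.*

*Proof.* Let $L_i=2H2^{-i}$ for $0\le i\le I=\lceil\log_2(32H^2/\epsilon)\rceil$. Fix the nets of Lemma A.4, using the zero profile as the net at level $0$. Given $Q$, let $Q^{(i)}$ be its approximation at level $i$, and put $D^{(i)}=V^{(i)}-V^{(i-1)}$. Then
$$\max_h\|D_h^{(i)}\|_\infty\le3L_i,\qquad\|\partial D^{(i)}\|_\star\le12H.$$
There are at most $e^{2\mathcal E(L_i)}$ possible sequences $D^{(i)}$. Apply Lemma A.2 to each of them with $t=2\mathcal E(L_i)+\log(I/\delta)$, and call the resulting value $S_i$. By (3),
$$S_iL_i\le C\rho\,\iota H(d+H)\le c\,\epsilon^2/(H\iota^2).$$
With probability at least $1-\delta$, all levels therefore satisfy
$$\|\mathsf ED^{(i)}\|_\star\le\sqrt{72HS_iL_i}+3S_iL_i\le\epsilon/(8I).$$
Finally, $\|\mathsf E(V-V^{(I)})\|_\star\le2HL_I\le\epsilon/8$. Adding these bounds proves the lemma. □

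### A.4 Proof of Theorem 4.1

**Guarantee (G1).** Fix $r$. The function $\widehat V_{h+1}$ depends only on the samples after step $h$, so Lemma A.2 applies with $L=H$ and $t=\log(1/\delta)$. By (3), $S\le\epsilon^2/(600H^2)$. Put $E=\|\mathsf E\widehat V\|_\star$. Lemma A.3 gives $\|\partial\widehat V\|_\star\le3(H+E)$. Hence
$$E\le\frac\epsilon{10}\sqrt{1+E/H}+\frac\epsilon{600},$$
which implies (4).

**Guarantee (G2).** Work on the event of Lemma A.5, and take any reward. Write $e=\mathsf E\widehat V$. We show by backward induction that $|e_h|\le1$.

Suppose this holds at all steps after $h$. Consider the profile that equals $\widehat Q$ after step $h$ and has implied reward zero at steps $1,\dots,h$. It is linear and tame, and its value function at step $h+1$ is $\widehat V_{h+1}$. Lemma A.5 gives $|e_h|\le\epsilon/4$, which completes the induction. Thus $\widehat Q$ itself is tame, and Lemma A.5 gives (4).

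**Guarantee (G3).** Let $\mathcal F$ consist of the functions $s\mapsto Q(s,\pi_w(s))$, where $Q$ is linear and bounded by $H$, and $w\in\{-d,\dots,d\}^d$. This class contains an $\epsilon/(16H)$-net of log-cardinality $O(d\iota)$. By Lemma A.1 and (3), with probability at least $1-\delta$, every net element $f$ and every $h$ satisfy
$$Z_h(f)\le z:=\epsilon^2/(64H^3).$$
Consequently, for all $f\in\mathcal F$,
$$|(\widehat{\mathbb P}_h-\mathbb P_h)f|\le\sqrt{z\,\mathbb V_hf}+zH+3\epsilon/(16H)\le1.$$

For $\pi\in\mathcal G$, the model's value functions $\widehat V_h^\pi$ lie in $\mathcal F$. They are the true value functions of $\pi$ for the reward $r+\mathsf E\widehat V^\pi$, which is bounded by $2$. The law of total variance gives $\mathbb E_\pi\sum_h\mathbb V_h\widehat V^\pi_{h+1}\le4H^2$. Therefore
$$|\widehat V_1^\pi-V_1^\pi|\le\sqrt{4zH^3}+zH^2+3\epsilon/16<\epsilon/2.\qquad\square$$

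### A.5 Proof of Theorem 4.2

**Lemma A.6 (Rounding).** *Suppose an $n$-sparse model meets (G$g$). Round its vectors with $\eta=\epsilon/(16\sqrt d\,nH^3)$. The result takes $O(nH(b+d\log(2ndH/\epsilon)))$ bits, and Algorithm 2 satisfies (G$g$) on it. Moreover, $\|w_h\|_2\le11dH$.*

*Proof.* The bit count follows because every entry is at most $9\sqrt d$ in absolute value. The two roundings change each backup by at most $\sqrt d\,\eta(1+nH)\le\epsilon/(8H^2)$ in Euclidean norm. The exact backup is nonexpansive in sup-norm, and so is clipping. Thus $\|\langle\phi,w_h\rangle-\widehat Q_h\|_\infty\le\epsilon/(8H)$, and the returned policy is nearly greedy. The same estimate applies to policy evaluation. Finally, $\|w_h\|_2\le\sqrt d+9dH+1$. □

**Parameters.** Take $n$ and $\eta$ from Theorem 4.1 and Lemma A.6, at accuracy $\epsilon/4$ and confidence $\delta/2$. Let
$$\mathcal W=\{w\in\eta\mathbb Z^d:\|w\|_2\le11dH\}\cup\{-d,\dots,d\}^d.$$
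Let $\Pi$ consist of the policies that are greedy for a member of $\mathcal W$ at each step. Let $\mathcal V$ consist of the coordinates of the maps $s\mapsto\phi(s,\pi_w(s))$, $w\in\mathcal W$. Then $\log|\mathcal V|=O(d\iota)$. Put
$$\gamma=\frac\epsilon{16dH^2},\qquad i_0=\lceil CdH\iota\rceil,\qquad\xi=\frac\gamma{\sqrt{32i_0}},\qquad K_0=\Big\lceil\frac{Cd^2\iota}{\xi^2}\Big\rceil.$$
The number of episodes is at most $i_0K_0=\widetilde O(d^6H^6/\epsilon^2)$.

**The true MDP survives.** Let $\psi_h^\pi=\mathbb E_\pi\phi(s_h,a_h)$. By Hoeffding's inequality, with probability at least $1-\delta/2$, every iteration satisfies
$$\|\bar\psi_h-\psi_h^\pi\|_2\le\xi/\sqrt d,\qquad|\bar v_{h+1}-\langle\psi_h^\pi,\mu_hv\rangle|\le\xi$$
for all $h<H$ and $v\in\mathcal V$. On this event, $\mathcal M$ is never deleted. Every survivor $\mathcal M'$ satisfies, for each policy $\pi$ already run,
$$|\langle\psi_h^\pi,(\mu_h'-\mu_h)v\rangle|\le4\xi.\tag{6}$$

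**The loop stops before its cap.** Suppose an iteration selects $\pi$. Then some survivor $\mathcal M'$ differs from $\mathcal M$ by more than $\epsilon/16$ on $J(\pi;r)$. Writing $V'$ for the value functions of $\pi$ in $\mathcal M'$,
$$J_{\mathcal M'}(\pi;r)-J_{\mathcal M}(\pi;r)=\sum_{h<H}\langle\psi_h^\pi,(\mu_h'-\mu_h)V'_{h+1}\rangle.$$
Each $V'_{h+1}$ is a linear combination of members of $\mathcal V$, with coefficients of $\ell_1$ norm at most $dH$. So there are $h$ and $v$ for which $x=(\mu'_h-\mu_h)v$ satisfies $|\langle\psi_h^\pi,x\rangle|>\gamma$. Also, $\|x\|_2\le2\sqrt d$.

Let $\Lambda_h=\frac{\gamma^2}{8d}\mathbf I+\sum_{\pi'}\psi_h^{\pi'}(\psi_h^{\pi'})^\top$, where the sum is over earlier iterations. By (6),
$$x^\top\Lambda_hx\le\gamma^2/2+16i_0\xi^2=\gamma^2.$$
Hence $(\psi_h^\pi)^\top\Lambda_h^{-1}\psi_h^\pi>1$, and the iteration at least doubles $\prod_h\det\Lambda_h$. Over $i_0$ iterations, this product grows by at most $(1+8i_0/\gamma^2)^{dH}<2^{i_0}$. So the loop ends with all survivors within $\epsilon/8$ of $\mathcal M$ on $\Pi$, for all rewards.

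**Conclusion.** Apply Theorem 4.1 and Lemma A.6 to the selected $\mathcal M'$. Guarantee (G3) follows because $\mathcal G\subset\Pi$.

For (G1) and (G2), the output $\widehat\pi$ lies in $\Pi$ and is $\epsilon/4$-optimal in $\mathcal M'$. Rounding the parameters of the true $Q^*$ gives a policy $\pi^\circ\in\Pi$ that is $\epsilon/4$-optimal in $\mathcal M$. Therefore
$$J_{\mathcal M}(\widehat\pi)\ge J_{\mathcal M'}(\widehat\pi)-\tfrac\epsilon8\ge J_{\mathcal M'}(\pi^\circ)-\tfrac{3\epsilon}8\ge J_{\mathcal M}(\pi^\circ)-\tfrac\epsilon2\ge\max_\pi J_{\mathcal M}(\pi)-\epsilon.\qquad\square$$

## B PROOF OF LOWER BOUND (THEOREM 6.1)

### B.1 Hard MDP Instances

**Parameters.** Let $T=\lfloor H/4\rfloor$, and let $D$ be the largest power of two that is at most $d/10$. We use three choices of a block length $m$ and a number of groups $G$:
$$(m,G)\in\{(T,1),\ (1,D),\ (T,D)\}.$$
Let $N=2^k$ be the largest power of two that is at most $c_0H^2/(\epsilon^2\ell^9)$, where $c_0$ is a small constant. Let $R=\lfloor b/(C_0\ell)\rfloor$, where $C_0$ is a large constant, and let $F=8(k+2)m$. The assumptions of the theorem give $k,R\ge1$.

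**Hidden signs.** A *query* is a tuple $q=(j,f,\alpha,z)\in[D]\times[F]\times[R]\times\{0,1\}^k$. An instance is indexed by signs $y_{t,q,\gamma}\in\{\pm1\}$, with $t\in[T]$ and $\gamma\in[G]$. Their number is
$$I=TDFRNG\ge c\,\frac{b\,d\,H^3\,mG}{\epsilon^2\ell^{10}}.\tag{7}$$
Since $d\ge C\ell$, we may assume $I\ge400$. For $i\in\{0,1\}^k$, define
$$\beta_{t,j,f,\alpha,i,\gamma}=\frac1\lambda\sum_z(-1)^{\langle i,z\rangle}y_{t,(j,f,\alpha,z),\gamma},\qquad\lambda=\sqrt{2N\log(4I)}.$$
Let $\mathcal Y$ be the set of $y$ for which all $|\beta|\le1$. By Hoeffding's inequality and a union bound, $|\mathcal Y|\ge2^{I-1}$.

Put $c(0)=1/2$, and $c(p)=(-1)^p$ for $1\le p\le k+1$. Then
$$\sum_{p=0}^xc(p)=\tfrac12(-1)^x\qquad\text{for }0\le x\le k+1.\tag{8}$$

**States.** There are three kinds of states.

- *Tree nodes.* These form a complete binary tree with $D$ leaves, indexed by $j$. The root is the initial state.
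- *Offers.* An offer records a leaf $j$, a block number in $[T]$, a ticket $f\in[F]$, a group $\gamma\in[G]$, an index $i\in\{0,1\}^k$, and a threshold $p\in\{0,\dots,k+1\}$. It also records numbers $v_1,\dots,v_R\in[-1,1]\cap\frac1{2\lambda}\mathbb Z$. For $\alpha\in[R]$, its *$\alpha$-th address* is the binary encoding of $(j,\text{block},f,\alpha)$.
- *Labels.* A label is a pair (slot, value). There is one binary slot for each bit of $i$ and one for each address bit. There are also a group slot with $G$ values, a threshold slot with $k+2$ values, and a payload slot with values $\pm1$. The number of slots is $L=O(\ell)$.

The number of states is at most $2^{C\ell(R+1)}\le2^b$, by the choice of $C_0$.

**Transitions.** There are $R+1\le b$ actions. At states that need fewer, the remaining actions are duplicates.

During the first $H-3T\ge\log_2D$ steps, the agent descends the tree and waits at the leaf of its choice. Then come $T$ rounds of two steps each.

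In the first step of round $t$, the agent at leaf $j$ chooses $\sigma\in\{\pm1\}$. It moves to an offer with leaf $j$, block $\lceil t/m\rceil$, uniformly random $(f,\gamma,i,p)$, and
$$v_\alpha=\sigma\,c(p)\,\beta_{t,j,f,\alpha,i,\gamma}.$$
At all other steps, a leaf leads to itself.

At an offer, the agent may *pass*, which returns it to the offer's leaf. It may instead *accept with $\alpha\in[R]$*. It then moves to a label whose slot is uniformly random. The label's value is the corresponding entry of the offer, or of its $\alpha$-th address. In the payload slot, the value is a random sign with mean $v_\alpha$. Labels are absorbing.

**Linear representation.** Use one coordinate for each tree node and each label, with $\mu_h$ the point mass at that state. Use one more coordinate for each pair $(j,\sigma)$, with $\mu_h$ the transition just described. This takes at most $5D+O(\ell)\le d$ coordinates.

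The feature of an acceptance is its distribution over labels. Every other feature is a basis vector. These features do not depend on $y$. Features are probability vectors, and each used coordinate of $\mu_h$ is a probability measure. Hence Definition 3.1 holds, and every $\theta_h\in[0,1]^d$ is a valid reward parameter.

### B.2 Rewards That Read the Hidden Signs

Fix a query $q=(j^*,f^*,\alpha^*,z)$, a block, and a vector $\omega\in\{-1,0,1\}^G$. Call the rounds of this block *active*. The *target address* is $(j^*,\text{block},f^*,\alpha^*)$. Set $u_\gamma=0$, $1$ or $-(k+1)$ according as $\omega_\gamma=1$, $-1$ or $0$. Give each label points $\chi$ as follows.

| Slot and value | Points $\chi$ |
|---|---|
| Bit $i_l$ | $i_lz_l$ |
| Group $\gamma$ | $u_\gamma$ |
| Threshold $p$ | $1/2-p$ |
| Payload $\pm1$ | $\pm1/4$ |
| Address bit | $0$ if it agrees with the target, otherwise $-(k+2)$ |

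Rewards are zero except in the last $T$ steps. In those steps, a label pays $\frac12+\frac{\chi}{2(k+2)}\in[0,1]$, leaf $j^*$ pays $\frac12$, and all other coordinates of $\theta_h$ are zero.

Put $\kappa=T/(2L(k+2))$ and $x=\langle i,z\rangle+u_\gamma\le k+1$, where the inner product is over the integers. Accepting with $\alpha$ has value
$$\frac T2+\kappa\Big(x-p+\frac12+\frac{v_\alpha}4-(k+2)\cdot\#\{\text{wrong address bits}\}\Big).\tag{9}$$
Call an acceptance *good* if its address is the target and $p\le x$. By (9), a good acceptance is worth at least $T/2+\kappa/4$, and any other at most $T/2-\kappa/4$.

Define $\Delta=\kappa/(8F(k+2)\lambda)$. For small enough $c_0$,
$$m\Delta=\frac{T}{128L(k+2)^3\lambda}\ge32\epsilon.\tag{10}$$
In particular, $\kappa\ge96\epsilon$.

**Lemma B.1.** *(a) In an active round $t$, the optimal Q-value of $\sigma=+1$ at leaf $j^*$ exceeds that of $\sigma=-1$ by $2g_t$, where*
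$$g_t=\frac\Delta G\sum_\gamma\omega_\gamma\,y_{t,q,\gamma}.$$
*(b) Every $\epsilon$-optimal policy, even a history-dependent one, is at leaf $j^*$ at the start of all rounds with probability at least $7/8$.*

*Proof.* Let $U_t$ be the optimal value of leaf $j^*$ at the start of round $t$, so $U_{T+1}=T/2$. Suppose $U_{t+1}\in[T/2,\,T/2+\kappa/8]$. Then it is optimal to accept exactly when a good acceptance exists. So $U_t-U_{t+1}$ lies in $[0,\kappa(k+2)/F]$ in an active round and is zero otherwise. Since $m(k+2)/F=1/8$, the supposition holds for all $t$ by induction.

Whether an acceptance is good does not depend on $\sigma$. Hence $\sigma$ affects the Q-value only through the term $\kappa v_{\alpha^*}/4$ in (9). By (8), the expected contribution of this term is
$$\frac{\sigma\kappa}{8F(k+2)}\cdot\frac1G\sum_\gamma\omega_\gamma\cdot\frac1N\sum_i(-1)^{\langle i,z\rangle}\beta_{t,j^*,f^*,\alpha^*,i,\gamma}=\sigma g_t.\tag{11}$$
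The equality is Fourier inversion. This proves (a).

Every other leaf has value at most $T/2-\kappa/4$. So the first wrong turn in the tree loses at least $\kappa/4$. Accepting with a wrong address at an offer of leaf $j^*$ also loses at least $\kappa/4$. Sub-optimality equals the expected sum of the gaps $V^*-Q^*$, so these mistakes have total probability at most $4\epsilon/\kappa\le1/24$.

The only other way to leave is to accept with the target address. An offer containing that address appears with probability at most $m/F\le1/24$. This proves (b). □

### B.3 Proof of Theorem 6.1

Let $\Sigma$ be the $B$-bit message and $\Xi$ the coins, including those of the planner.

**Guarantee (G1).** Take $(m,G)=(T,1)$ and $\omega=1$, so that $g_t=\Delta y_{t,q}$. Draw $y\in\mathcal Y$ and $q$ uniformly and independently. Run the returned policy once; here it may be history-dependent. Let $\widehat\sigma_t$ be its choice at leaf $j^*$ in round $t$, or $+1$ if it is not there. Let $\bar p$ be the probability that $\widehat\sigma_t\ne y_{t,q}$, averaged over $t$.

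The trajectory before this choice depends on $y$ only through $\Sigma$ and the signs $y_{<t}$ of earlier rounds. Write $\mathsf H$ for entropy in bits and $h_2$ for binary entropy. Concavity of $h_2$, Fano's inequality and the chain rule give
$$I\,h_2(\bar p)\ge\sum_{t,q}\mathsf H(y_{t,q}\mid\Sigma,\Xi,y_{<t})\ge\mathsf H(y\mid\Sigma,\Xi)\ge I-1-B.$$
If $B\le I/400$, then $h_2(\bar p)\ge0.995$, and so $\bar p\ge0.45$.

Each wrong sign at leaf $j^*$ costs $2\Delta$. By Lemma B.1 and (10), an $\epsilon$-optimal policy therefore errs on an expected fraction of rounds of at most
$$\frac18+\frac{\epsilon}{2T\Delta}\le\frac9{64}.$$
It follows that
$$B\le I/400\quad\Longrightarrow\quad\Pr[\text{the policy is not }\epsilon\text{-optimal}]\ge0.45-\tfrac9{64}>\tfrac14.\tag{12}$$
By (7), this proves the bound for (G1).

**A packing.** A Hamming ball of radius $I/4$ contains at most an $e^{-I/8}$ fraction of the cube. Hence there is $\mathcal C\subset\mathcal Y$ with $|\mathcal C|\ge e^{I/8}/2$ and pairwise distances at least $I/4$.

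We show below that, for fixed coins, no message succeeds on two members of $\mathcal C$. The average success probability over $\mathcal C$ is then at most $2^B/|\mathcal C|$. This forces $B\ge cI$.

**Guarantee (G2).** Take $(m,G)=(1,D)$. For distinct $y,y'\in\mathcal C$, some pair $(t,q)$ has at least $G/4$ disagreements. Use the reward with this query, active round $t$, and $\omega_\gamma=(y_{t,q,\gamma}-y'_{t,q,\gamma})/2$. Then $g_t\ge8\epsilon$ under $y$, and $g_t\le-8\epsilon$ under $y'$.

A Markov policy, even a randomized one, picks the wrong sign with probability at least $1/2$ in one of the two instances. If it were $\epsilon$-optimal there, Lemma B.1 would give it a loss of at least $\frac78\cdot\frac12\cdot16\epsilon>\epsilon$, a contradiction. Hence $B\ge c\,bd^2H^3/(\epsilon^2\ell^{10})$.

Since (G2) implies (G1), we also have $B\ge c\,bdH^4/(\epsilon^2\ell^{10})$. Together these give the bound for (G2).

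**Guarantee (G3).** Take $(m,G)=(T,D)$. For distinct $y,y'\in\mathcal C$, some query $q$ has at least $TG/4$ disagreements among the pairs $(t,\gamma)$. Put $\omega_{t,\gamma}=(y_{t,q,\gamma}-y'_{t,q,\gamma})/2$.

Let $\pi$ go to leaf $j^*$ and always choose $\sigma=+1$. In round $t$, let it accept exactly when an acceptance is good for $\omega_t$. This policy can be taken in $\mathcal G$. Weights in $\{0,1\}$ specify the tree moves and the signs. At the offer step of round $t$, put the integer weight $2\chi$, computed from $\omega_t$, on each label outside the payload slot, and put zero elsewhere. Good acceptances then score above passing, and all others score below it.

Use the reward of Appendix B.2 with $\chi$ set to zero outside the payload slot. By the calculation (11),
$$J_y(\pi;r)=\frac T2+\sum_ta_t\,\frac\Delta G\sum_\gamma\omega_{t,\gamma}\,y_{t,q,\gamma},$$
where $a_t$ is the probability of no acceptance before round $t$. This probability does not depend on $y$ and is at least $1-m/F\ge7/8$. Thus
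$$J_y(\pi;r)-J_{y'}(\pi;r)\ge\frac78\cdot\frac{T\Delta}2>2\epsilon.$$
No message succeeds on both instances, and (7) completes the proof. □

### B.4 Proofs of the Corollaries

*Corollary 6.2.* We may assume $n\le n_g$. If every hard instance had such a model, Lemma A.6 would give an algorithm that is handed the MDP and uses $O(nHd\ell)$ bits. Theorem 6.1 with $b=d$ then gives $n\ge c\,n_g/\ell^{11}$. □

*Corollary 6.3.* Use the instances for (G1), with $y$ uniform on $\mathcal Y$, and draw a fresh query in each episode. The memory carried into an episode is a $B$-bit message that is independent of that episode's query. Statement (12) allows history-dependent policies, so it applies to the agent's behavior in this episode. Each episode therefore contributes expected regret at least $\epsilon/4$. Sum over episodes and choose a worst $y$. □

## C AUXILIARY LEMMAS

**Lemma C.1 (Lewis, 1978).** *Let $E\subset\mathbb R^m$ be a $k$-dimensional subspace such that no coordinate vanishes on all of $E$. There is a strictly positive probability vector $\nu$ such that $\{v/\nu:v\in E\}$ has an $L_2(\nu)$-orthonormal basis $e_1,\dots,e_k$ with $\sum_je_j^2\equiv k$.*

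**Lemma C.2 (Sudakov and dual Sudakov inequalities; Ledoux & Talagrand, 1991, Section 3.3).** *Let $G$ be a standard Gaussian vector in a finite-dimensional Euclidean space with unit ball $B_2$. For every bounded set $\mathcal B$, every norm $\|\cdot\|$ and every $u>0$,*
$$\log\mathcal N(\mathcal B,\|\cdot\|_2,u)\le\frac C{u^2}\Big(\mathbb E\sup_{f\in\mathcal B}\langle f,G\rangle\Big)^2,\qquad\log\mathcal N(B_2,\|\cdot\|,u)\le\frac C{u^2}\big(\mathbb E\|G\|\big)^2.$$
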